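\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par}

\title{A Short Proof of the Ising Limit\\ for Self-Corrected Transmission on Regular Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a bit broadcast through binary symmetric channels on the
$r$-ary tree, $r\geq2$, with a majority correction within each descent
every $k$ generations. Gandolfi and Guenzani gave bounds on the
critical parameter $p_c(k)$ which show that it tends to the Ising
critical point $1/r$. We give a short, self-contained proof of their
theorem. Its main step combines a reflection, a third moment and
H\"older's inequality. The proof also shows that, for fixed $r$, the
difference $p_c(k)-1/r$ is of exact order $1/k$.
\end{abstract}

\section{Introduction}

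We consider a tree in which every vertex has $r\geq2$ children. The
root holds a sign $\sigma_0$, and each other vertex receives the sign
of its parent, reversed independently with probability
$\varepsilon\in[0,\frac12)$. We put $p=1-2\varepsilon$. The majority of
a remote generation stays correlated with $\sigma_0$ if $p^2r>1$, while
no estimator does if $p^2r<1$; see \cite{KS,BRZ,EKPS}.

In \cite{GG}, Gandolfi and Guenzani add a \emph{within-descent
self-correction} of period $k$. For $m\geq1$, generation $mk$ is
divided into blocks, each made of the $r^k$ descendants of one vertex
of generation $(m-1)k$. Before transmission goes on, all signs in a
block are replaced by their majority, a fair coin deciding ties. Let
$S_n$ be the sum of the signs in generation $n$ of this process, and
\[
\Delta_n^{(k)}=P(S_n>0\mid\sigma_0=1)-P(S_n<0\mid\sigma_0=1).
\]
There is \emph{reconstruction} if $\liminf_n\Delta_n^{(k)}>0$, and
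$p_c(k)$ is the infimum of the $p\in(0,1]$ for which this happens. The
main result of \cite{GG}, Theorem 4.1 there, is that
\begin{equation}\label{eq:GG}
\frac1r\vee\frac1{c_1^{1/(2k)}r}\;\leq\;p_c(k)\;\leq\;
\frac{1+\alpha_k}{c_2^{1/(2k)}r}
\end{equation}
for some $c_1,c_2>0$ independent of $k$ and some positive
$\alpha_k\to0$. Thus $p_c(k)$ tends to $1/r$, the critical value of
$\tanh\beta$ for the Ising model on the tree. Their proof, the only one
we know of, uses the FK representation, large deviations for branching
processes, multiscale bounds on cluster sizes and the Berry--Esseen
theorem, as well as the threshold for the uncorrected model.

Our purpose is to prove (\ref{eq:GG}) with none of these tools. The
difficulty is to bound from below the advantage $\Delta$ of the
majority in one block, in the regime $p^2r<1$ where it is exponentially
small in $k$. Let $S$ be the sum over the first block before
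correction, given $\sigma_0=1$. The usual second moment bound
$\Delta\geq(ES)^2/ES^2$ (see \cite{EKPS,MS}) only leads to
$\limsup_k p_c(k)\leq r^{-3/4}$. We show that its square root is also a
lower bound, up to a constant:
\begin{equation}\label{eq:key}
\Delta\;\geq\;\frac{ES}{\sqrt{3\,ES^2}}.
\end{equation}
An estimate of the corresponding order is in \cite[Theorem 4.1]{M}, but
for leaves observed through a further noise which is strong enough in
terms of the depth.

In section 2 we prove (\ref{eq:key}) and an upper bound for $\Delta$,
on trees whose branching and noise may vary with the generation. The
ingredients are known. The reflection at the first tie is the one used
by Mossel and Steel \cite[Lemma 4.1]{MS} for Yule trees, which we adapt
to discrete generations. On regular trees, the inequality it yields is
also used in section 3 of \cite{GG}, where it is attributed to
\cite{EKPS}. The third moment bound is the Lebowitz inequality
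\cite{L}, which is immediate on a tree, and H\"older's inequality is
applied as in the fourth moment method \cite{B}. The upper bound is due,
up to a constant, to \cite{EKPS}; we obtain it by the recursive scheme
of \cite{BCMR,JKLM}, applied to the Hellinger affinity. Our
contribution is the combination leading to (\ref{eq:key}) and its use
for (\ref{eq:GG}). All of these ingredients are proved below.

In section 3 we apply the two bounds to the tree of blocks introduced
in \cite{GG}, and then to a single block. This gives (\ref{eq:GG})
without the term $\alpha_k$, and shows that $p_c(k)-1/r$ has order
$1/k$. We do not determine its asymptotic constant, and we do not treat
the other correction mechanisms of \cite{GG}.

\section{Majority on layered trees}

A \emph{layered tree} is given by a list
$(d_1,\theta_1),\dots,(d_h,\theta_h)$, with integers $d_j\geq1$ and
$\theta_j\in(0,1]$. Each vertex of generation $j-1$ has $d_j$ children.
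The edges carry independent random signs, with mean $\theta_j$ between
generations $j-1$ and $j$, and $\sigma_v$ is $\sigma_0$ times the
product of the edge signs from the root to $v$. In this section $P$ and
$E$ refer to $\sigma_0=1$. Let $S$ be the sum of $\sigma_v$ over the
leaves, that is over generation $h$, and put
\[
\Delta=P(S>0)-P(S<0),\qquad
\lambda_j=\prod_{i=1}^j d_i\theta_i^2\quad(\lambda_0=1).
\]

\head{Theorem 2.1}\emph{On every layered tree,}
\[
\Big(3\sum_{j=0}^h\lambda_j^{-1}\Big)^{-1/2}\;\leq\;\Delta\;\leq\;
\lambda_h^{1/2}.
\]

The lower bound rests on two lemmas.

\head{Lemma 2.2}\emph{$P(S=s)\geq P(S=-s)$ for every $s>0$.}

\head{Proof.}Equivalently to the definition, a vertex of generation $j$
copies its parent with probability $\theta_j$ and otherwise takes a
fresh fair sign. Condition on the numbers $K_1,\dots,K_h$ of fresh
signs in the various generations; their positions are then uniform and
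independent. So the numbers of plus and minus signs in each generation
can be produced by an urn. Start with one plus ball, and for
$j=1,\dots,h$:
\begin{description}
\item[i)] replace every ball by $d_j$ copies of itself, in a single move;
\item[ii)] remove $K_j$ uniformly chosen balls, one at a time;
\item[iii)] add $K_j$ balls with independent fair signs, one at a time.
\end{description}
The content of the urn is a time-inhomogeneous Markov chain whose
transitions are invariant under the exchange of plus and minus. Each
move multiplies the sum of the signs by a positive integer or changes
it by $\pm1$. Hence a trajectory with final sum $-s$ visits a state
with sum zero (possibly the empty urn), and such a state is fixed by
the exchange. Exchanging the signs after the first such visit maps
these trajectories injectively to trajectories with final sum $s$ and
the same probability.\done

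\head{Lemma 2.3}\emph{We have $ES>0$ and}
\[
ES^2\leq(ES)^2\sum_{j=0}^h\lambda_j^{-1},\qquad ES^3\leq3\,ES\,ES^2 .
\]

\head{Proof.}With $N=d_1\cdots d_h$ and $a=\theta_1\cdots\theta_h$ we
have $ES=Na$. At most $N^2/(d_1\cdots d_j)$ ordered pairs of leaves
$u,v$ have their last common ancestor in generation $j$, and for each
of them $E(\sigma_u\sigma_v)=a^2/(\theta_1\cdots\theta_j)^2$. Summing
over $j$ gives the bound on $ES^2$.

Given three leaves, not necessarily distinct, call them $u,v,w$ so
that, among the three pairs, $v,w$ has the deepest last common
ancestor. The path from the root to $u$ then shares no edge with the
path from $v$ to $w$, so $\sigma_u$ is independent of
$\sigma_v\sigma_w$. Therefore
\[
E(\sigma_u\sigma_v\sigma_w)\leq E\sigma_u\,E(\sigma_v\sigma_w)
+E\sigma_v\,E(\sigma_u\sigma_w)+E\sigma_w\,E(\sigma_u\sigma_v),
\]
since the left side equals the first term on the right and the other
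two are positive. This inequality is symmetric in $u,v,w$, and its sum
over all ordered triples is the bound on $ES^3$.\done

\head{Proof of Theorem 2.1.}By Lemma 2.2 the weights
$g(s)=P(S=s)-P(S=-s)$, $s>0$, are nonnegative, and
\[
\sum_{s>0}g(s)=\Delta,\qquad\sum_{s>0}s\,g(s)=ES,\qquad
\sum_{s>0}s^3g(s)=ES^3 .
\]
H\"older's inequality and Lemma 2.3 give
\[
(ES)^3\leq\Delta^2\,ES^3\leq3\Delta^2\,ES\,ES^2 .
\]
This is (\ref{eq:key}), and the bound on $ES^2$ turns it into the
stated lower bound.

For the upper bound, let $\mu_j$ and $\nu_j$ be the laws of the leaf
signs below a vertex of generation $j$, given that its sign is $+1$ and
$-1$ respectively. Put $\rho_j=\sum_x\sqrt{\mu_j(x)\nu_j(x)}$ and
$H_j=1-\rho_j^2$, so that $H_h=1$. Given instead the sign of the parent
of that vertex, the two laws are
$\frac12(\mu_j+\nu_j)\pm\frac12\theta_j(\mu_j-\nu_j)$, and their
pointwise product is
\[
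(1-\theta_j^2)\Big(\frac{\mu_j+\nu_j}2\Big)^2+\theta_j^2\mu_j\nu_j=|z|^2,
\qquad
z=\Big(\sqrt{1-\theta_j^2}\;\frac{\mu_j+\nu_j}2,\;
\theta_j\sqrt{\mu_j\nu_j}\Big).
\]
The $d_j$ subtrees of the parent are independent given its sign, so
$\rho_{j-1}=(\sum_x|z(x)|)^{d_j}$. By the triangle inequality in the
plane,
\[
\sum_x|z(x)|\geq\Big|\Big(\sqrt{1-\theta_j^2},\;\theta_j\rho_j\Big)\Big|
=\sqrt{1-\theta_j^2H_j}.
\]
Hence
\begin{equation}\label{eq:rec}
H_{j-1}\leq1-(1-\theta_j^2H_j)^{d_j}\leq d_j\theta_j^2H_j,
\end{equation}
and $H_0\leq\lambda_h$. Finally, $\Delta=\mu_0(S>0)-\nu_0(S>0)$ by
symmetry, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tv}
\Delta\leq\frac12\sum_x|\sqrt{\mu_0}-\sqrt{\nu_0}|\,
(\sqrt{\mu_0}+\sqrt{\nu_0})
\leq\frac12\sqrt{(2-2\rho_0)(2+2\rho_0)}=\sqrt{H_0}.
\end{equation}
\done

\section{Limit of the self-corrected critical points}

We return to the process of section 1, with $r\geq2$.

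\head{Theorem 3.1}\emph{For every $k\geq1$ there is no reconstruction
if $p<1/r$. For every $k\geq7$ there is reconstruction if
$p\geq12^{1/(2k)}/r$.}

\bigskip
For $k\leq6$ the trivial bound $p_c(k)\leq1\leq r^{6/k}/r$ holds. Since
$12\leq r^{12}$, we obtain the theorem of Gandolfi and Guenzani.

\head{Corollary 3.2}\emph{The bounds (\ref{eq:GG}) hold for all
$k\geq1$ with $c_1=1$, $c_2=r^{-12}$ and any $\alpha_k\geq0$. In
particular $\lim_k p_c(k)=1/r$.}

\bigskip
Let $q$ be the value of $\Delta$ for $k$ layers equal to $(r,p)$. It is
positive by Theorem 2.1. Put $\kappa=r^kq^2$.

\head{Lemma 3.3}\emph{There is reconstruction if $\kappa>1$, and there
is none if $\kappa<1$.}

\head{Proof.}Consider the block descending from a vertex $v$. We may
let its coin decide whether a tie is resolved as $\sigma_v$ or as
$-\sigma_v$. The corrected sign of the block is then $\sigma_v$ times a
sign of mean $q$, determined by that coin and by the errors on the
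edges between $v$ and the block. These factors are independent for
different blocks. There is one block in generation $k$, and each block
gives rise to $r^k$ blocks, one for each of its vertices.

Thus, for $n=mk+l$ with $m\geq1$ and $0\leq l<k$, generation $n$ is
distributed as the leaves of the layered tree
\[
(1,q),\ \underbrace{(r^k,q),\dots,(r^k,q)}_{m-1},\ (r^k,1),\
\underbrace{(r,p),\dots,(r,p)}_{l},
\]
where the layer $(r^k,1)$ copies the sign of each block of generation
$mk$ to its vertices. All layers except at most $k+1$ have
$d_j\theta_j^2=\kappa$. So
$C^{-1}\kappa^j\leq\lambda_j\leq C\kappa^j$ for all $j$, with $C$
depending only on $r,k,p$. By Theorem 2.1, $\Delta_n^{(k)}$ stays
bounded away from zero if $\kappa>1$ and tends to zero if
$\kappa<1$.\done

\head{Proof of Theorem 3.1.}Theorem 2.1 applied to one block, where
$\lambda_j=(p^2r)^j$, gives
\begin{equation}\label{eq:kappa}
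\frac{r^k}{3\sum_{j=0}^k(p^2r)^{-j}}
=\frac{(pr)^{2k}}{3\sum_{j=0}^k(p^2r)^j}
\;\leq\;\kappa\;\leq\;(pr)^{2k}.
\end{equation}
If $p<1/r$, then $\kappa<1$. If $k\geq7$ and $p=12^{1/(2k)}/r$, then
$(pr)^{2k}=12$ and $p^2r\leq12^{1/7}/2<3/4$. Hence
$\sum_j(p^2r)^j<4$, and the lower bound in (\ref{eq:kappa}) exceeds
$1$. That bound increases with $p$, so $\kappa>1$ for all larger $p$
too. Lemma 3.3 completes the proof.\done

\head{Remark 3.4}The rate in Corollary 3.2 has the right order. For one
block, the first inequality in (\ref{eq:rec}) gives
\[
H_{k-1}\leq1-(1-p^2)^r=p^2\sum_{i=0}^{r-1}(1-p^2)^i
\leq rp^2\Big(1-\frac{p^2}2\Big).
\]
Using (\ref{eq:rec}) for the other layers and then (\ref{eq:tv}), we
get $\kappa\leq(1-\frac1{2r^2})(pr)^{2k}$ whenever $p\geq1/r$. By Lemma
3.3, (\ref{eq:GG}) therefore also holds with $c_1=1-\frac1{2r^2}<1$.
So $k\,(p_c(k)-1/r)$ lies between two positive constants depending only
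on $r$.

\end{document}
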